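# Multi-Terminal Codes Using Constrained-Random-Number Generators with Matrices of Bounded Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Codes for general single-hop networks are constructed from constrained-random-number generators and matrices whose row and column weights do not grow with the block length $n$. The codes of Muramatsu and Miyake use logarithmic weights. For any prescribed auxiliary sources over a finite field of size $q$, we attain their channel coding region after padding each source with at most $\lambda n$ untransmitted symbols, where $\lambda>0$ is arbitrarily small. The row weight is $\log(1/\lambda)/\log(1/\theta)+O(1)$ and the column weight is $O(1/\lambda)$, however small the gap to the boundary. Here $\theta$ and the implied constants depend only on $q$ and a positive lower bound on the syndrome rate. For codes of this type and a worst-case channel, the row weight is optimal up to an additive constant and the column weight up to a constant factor. With a larger linear padding, three nonzero entries per row and column suffice, whereas two do not in general. For source coding without padding, the worst-case redundancy at large odd row weight is determined within a factor of $q+o(1)$.

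## I. Introduction

This paper asks how sparse the matrices of a multi-terminal code can be. Muramatsu and Miyake [1, Theorem 3] expressed the capacity region of a general single-hop channel through entropy functions of auxiliary sources. For every choice of these sources, they attained the corresponding rates with constrained-random-number generators and sparse matrices. Muramatsu [2] extended the construction to superposed sources. Both papers rely on the hash property [3], and their sparse matrices have weights of order $\log n$.

We attain the same rates with bounded weights. We begin with a source code whose redundancy decreases exponentially with the row weight, with the best exponent valid for all sources (Theorems 1 and 2). Our main result is a channel code that loses no rate (Theorem 3). It uses an arbitrarily small fraction of padding symbols, and its weights match worst-case lower bounds (Theorem 5). Without padding, an ensemble chosen independently of the sources needs logarithmic weights (Theorem 6). These results concern sparsity, and we make no claim about the running time of the generators.

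For memoryless binary-input symmetric channels, the logarithmic relation between density and the gap to capacity goes back to Gallager [4] and Sason and Urbanke [5]. Our lower bounds adapt Gallager's argument. Untransmitted symbols appear in [6], and they yield bounded-degree codes for such channels [7], [8] and for binary symmetric side-information problems [9]. The linear-size hashing circuits of [10], [11] offer another route to bounded weights when a large linear padding is allowed, as in Corollary 4. Meel and Akshay [12] used isoperimetry to analyze hash functions of logarithmic weight. Kirshner and Samorodnitsky [13] showed that Hamming spheres are essentially extremal for the distance distribution of a binary set. Our main tool is an inequality of this kind for several correlated sources over any finite field (Lemmas 2 and 3). It allows the hash property to be violated by an exponential factor.

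We work with general sources and channels in the sense of [14]. The spectral entropy rates $\overline H$ and $\underline H$ are recalled in Appendix A. All index sets are finite. Let $\mathbb F$ be a field with $q$ elements. Logarithms and entropies have base $q$, and constants may depend on $q$. The number of nonzero entries of $\boldsymbol x$ is $|\boldsymbol x|$. The row (column) weight of a matrix is the largest number of nonzero entries in a row (column). We write $\chi(\cdot)$ for an indicator, $[t]_+\equiv\max\{t,0\}$, and $r(\mathcal S')\equiv\sum_{s\in\mathcal S'}r_s$.

For a distribution $P$ on $\mathbb F$ and $a\in[0,1]$, let

$$
\Lambda\equiv\frac{q\ln q}{q-1},\qquad
\nu(P)\equiv\frac{q\sum_zP(z)^2-1}{q-1},\qquad
\theta(a)\equiv\max_{H(Z|V)\ge a}E\big[\nu(\mu_{Z|V}(\cdot|V))\big],
\tag{1}
$$

where $Z$ takes values in $\mathbb F$ and $V$ in any finite set. Then $0<\theta(a)<1$ for $0<a<1$. When $q=2$, we have $\theta(a)=(1-2p)^2$, where $p$ has binary entropy $a$ (Lemma 1).

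## II. Construction of Source Code

Let $(\boldsymbol Z_{\mathcal S},\boldsymbol Y_{\mathcal J})$ be general correlated sources, where $Z_s^n\in\mathbb F^n$ and the alphabet of $Y_j^n$ is arbitrary. Encoder $s$ sends $\boldsymbol c_s=f_sZ_s^n$ for a matrix $f_s$. Decoder $j$ observes $\boldsymbol y_j$ and $\boldsymbol c_{\mathcal D_j}$, where $\mathcal D_j\subset\mathcal S$. It draws its estimate of $Z^n_{\mathcal D_j}$ with probability proportional to

$$
\mu_{Z^n_{\mathcal D_j}|Y_j^n}(\boldsymbol z_{\mathcal D_j}|\boldsymbol y_j)\prod_{s\in\mathcal D_j}\chi(f_s\boldsymbol z_s=\boldsymbol c_s).
\tag{2}
$$

With unrestricted encoders, a rate vector $\{a_s\}$ is achievable if and only if

$$
a(\mathcal D')\ge\overline H(\boldsymbol Z_{\mathcal D'}|\boldsymbol Y_j,\boldsymbol Z_{\mathcal D_j\setminus\mathcal D'})
\tag{3}
$$

for all $j\in\mathcal J$ and nonempty $\mathcal D'\subset\mathcal D_j$ [1, Theorem 1]. The following theorem, proved in Appendix E, bounds the price of sparsity at each terminal in terms of that terminal's rate and row weight alone.

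**Theorem 1.** For every $a\in(0,1)$ there is an integer $k_0(a)$ with the following property. Let $\{a_s\}\in(0,1)^{\mathcal S}$ satisfy (3), let $k_s\ge k_0(a_s)$ be odd, and let

$$
a_s\Big[1-\frac q\Lambda\big(\theta(a_s)+k_s^{-2}\big)^{k_s}\Big]^{-1}<r_s\le1 .
\tag{4}
$$

Then there are $\lceil nr_s\rceil\times n$ matrices $f_s$, with row and column weights at most $k_s$, for which the error probability of every decoder (2) tends to zero.

As $k\to\infty$, the redundancy required by (4) is $(q+o(1))\,a\theta(a)^k/\Lambda$. The next theorem shows that this is within a factor of $q+o(1)$ of the worst case. It is a version of Gallager's bound and is proved in Appendix G.

**Theorem 2.** For every $a\in(0,1)$ there is an i.i.d. source with side information, of conditional entropy $a$, with the following property. If $m_n\times n$ matrices of average row weight at most $k$ allow decoding with vanishing error probability, then

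$$
\liminf_{n\to\infty}\frac{m_n}n\ge a+\frac{a\theta(a)^k}\Lambda .
$$

## III. Construction of Channel Code

### A. Achievable Region

Consider a general channel $\{\mu_{Y^n_{\mathcal J}|X^n_{\mathcal I}}\}_{n=1}^\infty$ and independent uniform messages indexed by $\mathcal S$. Encoder $i$ knows the messages in $\mathcal S_i$, and decoder $j$ reproduces those in $\mathcal D_j$. The error probability is the probability that some reproduction is wrong.

Partition $\mathcal S$ into groups $\mathcal B_1,\dots,\mathcal B_L$, and let $\mathcal P_l\subset\mathcal B_1\cup\dots\cup\mathcal B_{l-1}$. We assume that $\mathcal B_l\cup\mathcal P_l\subset\mathcal S_i$ whenever $\mathcal B_l$ meets $\mathcal S_i$. Fix auxiliary sources $Z_s^n\in\mathbb F^n$ and channel inputs with a joint distribution of the form

$$
\mu_{Y^n_{\mathcal J}|X^n_{\mathcal I}}\ \prod_{i\in\mathcal I}\mu_{X_i^n|Z^n_{\mathcal S_i}}\ \prod_{l=1}^L\mu_{Z^n_{\mathcal B_l}|Z^n_{\mathcal P_l}} .
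\tag{5}
$$

We consider message rates $R_s\ge0$ and syndrome rates $r_s>0$ such that

$$
r(\mathcal D')>\overline H(\boldsymbol Z_{\mathcal D'}|\boldsymbol Y_j,\boldsymbol Z_{\mathcal D_j\setminus\mathcal D'}),
\tag{6}
$$

$$
R(\mathcal B')+r(\mathcal B')<\underline H(\boldsymbol Z_{\mathcal B'}|\boldsymbol Z_{\mathcal P_l})
\tag{7}
$$

for all $j,l$ and all nonempty $\mathcal D'\subset\mathcal D_j$ and $\mathcal B'\subset\mathcal B_l$.

Up to the boundary, singleton groups with $\mathcal P_l=\emptyset$ give the capacity region of [1, Theorem 3], and disjoint groups $\mathcal S_i$ give the region of [1, Theorem 4]. Grouping the messages by the set of encoders that know them gives the region of [2]. Our results hold for each prescribed distribution (5). This matters, because freely chosen auxiliary sources could conceal an entire code.

### B. Code Construction

For each $s$, fix a padding length $\ell_s\ge0$, matrices $f_s$ and $g_s$ with $n+\ell_s$ columns, and a vector $\boldsymbol c_s$. The message $\boldsymbol m_s$ has one symbol for each row of $g_s$.

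For $l=1,\dots,L$, the encoders that know group $\mathcal B_l$ draw $\boldsymbol z_s\in\mathbb F^n$ and $\boldsymbol u_s\in\mathbb F^{\ell_s}$, $s\in\mathcal B_l$, with probability proportional to

$$
\mu_{Z^n_{\mathcal B_l}|Z^n_{\mathcal P_l}}(\boldsymbol z_{\mathcal B_l}|\boldsymbol z_{\mathcal P_l})
\prod_{s\in\mathcal B_l}\chi\big(f_s(\boldsymbol z_s,\boldsymbol u_s)=\boldsymbol c_s,\ g_s(\boldsymbol z_s,\boldsymbol u_s)=\boldsymbol m_s\big).
\tag{8}
$$

Encoders sharing a group use the same seed, which can be fixed without increasing the error probability. Encoder $i$ discards the padding and generates its input from $\mu_{X_i^n|Z^n_{\mathcal S_i}}(\cdot|\boldsymbol z_{\mathcal S_i})$.

Decoder $j$ draws $(\boldsymbol z_{\mathcal D_j},\boldsymbol u_{\mathcal D_j})$ with probability proportional to

$$
\mu_{Z^n_{\mathcal D_j}|Y_j^n}(\boldsymbol z_{\mathcal D_j}|\boldsymbol y_j)\prod_{s\in\mathcal D_j}\chi\big(f_s(\boldsymbol z_s,\boldsymbol u_s)=\boldsymbol c_s\big)
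\tag{9}
$$

and outputs $g_s(\boldsymbol z_s,\boldsymbol u_s)$ for $s\in\mathcal D_j$. An error is declared if (8) or (9) vanishes identically. Thus the generators are those of [1], [2], applied to sources extended by independent uniform symbols.

The following theorem and corollary are proved in Appendix F.

**Theorem 3.** For every $a\in(0,1)$ there is a constant $K(a)$ with the following property. Assume (5)–(7), and let $0<a_s\le r_s$ and $0<\lambda\le1$. Then there is a sequence of codes (8), (9), with $\lceil nR_s\rceil$ message symbols and vanishing error probability, such that for all large $n$ we have $\ell_s\le\lambda n$ and the stacked matrix $(f_s,g_s)$ satisfies

$$
\text{row weight}\le\frac{\log(1/\lambda)}{\log(1/\theta(a_s))}+K(a_s),
\qquad
\text{column weight}\le\frac{K(a_s)}\lambda .
\tag{10}
$$

The triple $(f_s,g_s,\boldsymbol c_s)$ can be drawn from an ensemble that depends only on $(q,n,a_s,r_s,R_s,\lambda)$.

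**Corollary 4.** Under the same assumptions, the same rates are achievable with row and column weights at most three and $\ell_s\le K'(a_s)n$, where $K'(a_s)$ is a constant.

*Remark 1.* The bounds do not involve the slack in (6) and (7), so they extend to the boundary. Suppose that all $r_s,R_s>0$ and that (6) and (7) hold non-strictly. Apply Theorem 3 to $(r_s+\gamma,R_s-2\gamma)$ with $a_s=r_s$, and let $\gamma\to0$ slowly with $n$.

For the independent sources of [1, Theorem 3], zero rates are also covered. If $R_s=0$, let $f_s$ be the identity and draw $\boldsymbol c_s$ from $\mu_{Z_s^n}$. Then $Z^n_s$ acts as an independent channel state known to every decoder with $s\in\mathcal D_j$, and the conditions on the other messages are unchanged.

### C. Lower Bounds on Weights

The next two theorems are proved in Appendices G and H.

**Theorem 5.** For every $a\in(0,1)$ there is an i.i.d. point-to-point channel such that the uniform input $Z^n=X^n\in\mathbb F^n$ has $\overline H(\boldsymbol Z|\boldsymbol Y)=a$ and the following holds. Consider any sequence of codes (8), (9) for this input with vanishing error probability and message rate tending to $R$.

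1. If $\ell\le\lambda n$, and $f$ has row weight at most $k$, where $k\ge1$, and column weight at most $d$, then

$$
1-a-R\ge\max\Big\{\frac{a\theta(a)^k}\Lambda-\lambda,\ \frac{(a-d\lambda)\theta(a)^k}\Lambda\Big\}.
\tag{11}
$$

2. If $f$ has row weight at most two or column weight at most two, then $1-a-R\ge a\theta(a)^{4/a}/(2\Lambda)$, whatever the padding length.

For this channel, Theorem 3 attains every $R<1-a$ with the weights (10) at $a_s=a$. By (11), any weights that do so must satisfy

$$
k\ge\frac{\log(1/\lambda)-\log(\Lambda/a)}{\log(1/\theta(a))},\qquad d\ge\frac a\lambda .
$$

Hence both bounds in (10) are tight up to the value of the constant. Part 2 shows that neither weight in Corollary 4 can be lowered.

**Theorem 6.** Let $0<R<h<1$. Let $G_n$ be a random $\lceil nR\rceil\times n$ matrix, every realization of which has average row weight at most $\log n/[3\log(1/(1-h))]$. Then there is a source with $\underline H(\boldsymbol Z)=h$ for which the encoder (8), with $\ell=0$ and $g=G_n$, declares an error with probability tending to one, however $f$ and $\boldsymbol c$ are chosen.

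Related lower bounds for sparse extractors are given in [15].

## IV. Application to Multiple Access Channel

Consider an i.i.d. multiple access channel with any pattern of common messages and mutually independent i.i.d. auxiliary sources over $\mathbb F$. Suppose that

$$
R(\mathcal D')<I(Z_{\mathcal D'};Y|Z_{\mathcal S\setminus\mathcal D'})
$$

for all nonempty $\mathcal D'\subset\mathcal S$. Then $r_s\equiv H(Z_s)-R_s-\gamma$ satisfies (6) and (7) for small $\gamma>0$. If every $a_s\equiv H(Z_s|Y,Z_{\mathcal S\setminus\{s\}})$ is positive, the same bounds (10) serve this whole polytope, without time sharing or rate splitting.

## V. Application to Broadcast Channel

Consider an i.i.d. broadcast channel with two private messages, and fix a distribution of $(Z_1,Z_2,X)$ with $Z_j\in\mathbb F$ and $a_j\equiv H(Z_j|Y_j)>0$. We use the single group $\{1,2\}$ and $r_j\equiv a_j+\gamma$. Theorem 3 then attains every pair satisfying Marton's conditions [16]

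$$
R_j<I(Z_j;Y_j),\qquad R_1+R_2<I(Z_1;Y_1)+I(Z_2;Y_2)-I(Z_1;Z_2).
$$

For example, $q=2$ and $a_j=1/2$ give $\theta(a_j)\approx0.608$. Halving the padding then raises the row weight bound by about $1.4$.

## Appendix

### A. Entropy Functions and Polymatroids

The rates $\overline H(\boldsymbol Z|\boldsymbol V)$ and $\underline H(\boldsymbol Z|\boldsymbol V)$ are the limit superior and the limit inferior in probability of $-\frac1n\log\mu_{Z^n|V^n}(Z^n|V^n)$ [14]. Both lie in $[0,1]$ when $Z^n\in\mathbb F^n$.

**Lemma 1.** Every distribution $P$ on $\mathbb F$ satisfies $\nu(P)\le\Lambda[1-H(P)]$. The function $\theta$ is concave, strictly decreasing, and $\Lambda$-Lipschitz, with $\theta(0)=1$ and $\theta(1)=0$. For $q=2$ it has the form stated after (1).

*Proof.* Let $P_0$ be uniform. Then $\nu(P)=\frac q{q-1}\|P-P_0\|_2^2$ and

$$
\|P-P_0\|_2^2\le\tfrac12\|P-P_0\|_1^2\le[1-H(P)]\ln q,
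$$

where the first inequality holds because $P-P_0$ sums to zero, and the second is Pinsker's inequality.

The pairs $(H(Z|V),E[\nu])$ form a compact convex set. Hence the maximum in (1) exists, and $\theta$ is concave and nonincreasing. We have $\nu(P)\le1$, with equality only for point masses, so $\theta(a)<\theta(0)=1$ for $a>0$. Concavity then gives strict monotonicity. Concavity, $\theta(1)=0$, and $\theta(a)\le\Lambda(1-a)$ give the Lipschitz bound.

For $q=2$, the function $1-H(P)=\sum_{i\ge1}\nu(P)^i/[2i(2i-1)\ln2]$ is convex and increasing in $\nu(P)$. By Jensen's inequality a constant $V$ is optimal. ∎

For $\boldsymbol x\in\mathbb F^n$, $v\in[0,1]$, and $t\in[-1,1]$, let

$$
\tau(\boldsymbol x)\equiv1-\frac q{q-1}\cdot\frac{|\boldsymbol x|}n,
\qquad
\zeta(v,t)\equiv\frac{[\,|t|-\theta(v)]_+^2}{4\Lambda^2}.
\tag{12}
$$

We use $\tau$ for vectors of any length, so that $\tau(\boldsymbol x)=\frac1n\sum_i\tau(x_i)\in[-1,1]$. By Lemma 1 and $\Lambda>1$, the function $\zeta(\cdot,t)$ is convex, nondecreasing, and $\frac12$-Lipschitz.

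We need two theorems of Edmonds [17]. Let $\varphi$ be a nondecreasing submodular function on the subsets of $\mathcal S$ with $\varphi(\emptyset)=0$. A *base* is a nonnegative vector $v$ with $v(\mathcal S')\le\varphi(\mathcal S')$ for all $\mathcal S'$ and $v(\mathcal S)=\varphi(\mathcal S)$. First, the bases are the convex combinations of the vectors

$$
v_s=\varphi(\{s':s'\le s\})-\varphi(\{s':s'<s\})
$$

given by the linear orders on $\mathcal S$. Second, every real vector $b$ satisfies

$$
\min_{v:\ \text{base}}\ \sum_s[b_s-v_s]_+=\max_{\mathcal S'\subset\mathcal S}\,[b(\mathcal S')-\varphi(\mathcal S')].
\tag{13}
$$

### B. Distance Distribution of Correlated Sources

The first lemma shows that two random tuples can be unusually close only if they share a linear amount of information. The cost adds up over the terminals.

**Lemma 2.** Let $Z,Z'\in(\mathbb F^n)^{\mathcal S}$ and $V$ be jointly distributed finite random variables. Let $t_s\equiv E[\tau(Z_s-Z_s')]$ and

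$$
\varphi(\mathcal S')\equiv\frac1{2n}\big[H(Z_{\mathcal S'}|V)+H(Z'_{\mathcal S'}|V)\big].
$$

Then every base $v$ of $\varphi$ satisfies $I(Z;Z'|V)\ge n\sum_s\zeta(v_s,t_s)$.

*Proof.* Since $\zeta(\cdot,t)$ is convex, we may assume that $v$ is given by an order on $\mathcal S$. Let $W_{s,i}$ consist of $V$, all $(Z_{s'},Z'_{s'})$ with $s'<s$, and the first $i-1$ symbols of $Z_s$ and $Z_s'$. Put

$$
h_s\equiv\frac1{2n}\sum_i\big[H(Z_{s,i}|W_{s,i})+H(Z'_{s,i}|W_{s,i})\big],
\qquad
\iota_s\equiv\frac1n\sum_iI(Z_{s,i};Z'_{s,i}|W_{s,i}).
$$

Conditioning reduces entropy, so $h_s\le v_s$. The chain rule gives $H(Z,Z'|V)=n\sum_s(2h_s-\iota_s)$, and hence

$$
\frac1nI(Z;Z'|V)=\sum_s\Delta_s,\qquad\Delta_s\equiv2(v_s-h_s)+\iota_s .
\tag{14}
$$

Fix a value of $W_{s,i}$, and let $P,P'$ be the conditional marginals of $Z_{s,i},Z'_{s,i}$. Under $P\times P'$, the mean of $\tau(Z_{s,i}-Z'_{s,i})$ is $\frac q{q-1}\langle P-P_0,P'-P_0\rangle$. Its absolute value is at most $[\nu(P)+\nu(P')]/2$. By Pinsker's inequality, passing to the true conditional distribution changes the mean by at most $\sqrt{2\Lambda I}$, where $I$ is the mutual information given this value. Averaging over $i$ and $W_{s,i}$, we obtain

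$$
\begin{aligned}
|t_s|&\le\theta(h_s)+\sqrt{2\Lambda\iota_s}\\
&\le\theta(v_s)+\Lambda\sqrt{v_s-h_s}+\sqrt{2\Lambda\iota_s}\\
&\le\theta(v_s)+2\Lambda\sqrt{\Delta_s},
\end{aligned}
$$

where the first inequality uses (1) and Jensen's inequality, the second uses Lemma 1 and $v_s-h_s\le1$, and the third uses the Cauchy–Schwarz inequality. Thus $\Delta_s\ge\zeta(v_s,t_s)$, and (14) completes the proof. ∎

For $\mathcal K\subset\mathcal S$, vectors $\{\boldsymbol x_s\}_{s\in\mathcal K}$, and numbers $\{t_s\}_{s\notin\mathcal K}$, define the *class*

$$
\mathcal E\equiv\{(\boldsymbol z,\boldsymbol z'):\ \boldsymbol z_s-\boldsymbol z'_s=\boldsymbol x_s\text{ for }s\in\mathcal K,\ \ \tau(\boldsymbol z_s-\boldsymbol z_s')=t_s\text{ for }s\notin\mathcal K\}.
$$

**Lemma 3.** Let $\mu$ be a distribution on $(\mathbb F^n)^{\mathcal S}$, let $\mathcal T\subset(\mathbb F^n)^{\mathcal S}$, and let $b\in[0,1]^{\mathcal S}$.

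1. Suppose that, for every $\mathcal S'$, at most $q^{nb(\mathcal S')}$ elements of $\mathcal T$ share any given value of $\boldsymbol z_{\mathcal S\setminus\mathcal S'}$. Then

$$
\sum_{(\boldsymbol z,\boldsymbol z')\in\mathcal E\cap\mathcal T^2}\min\{\mu(\boldsymbol z),\mu(\boldsymbol z')\}\le q^{\,n\sum_{s\notin\mathcal K}[b_s-\zeta(b_s,t_s)]}.
$$

2. Suppose that the marginals satisfy $\mu(\boldsymbol z_{\mathcal S'})\le q^{-nb(\mathcal S')}$ for every $\boldsymbol z\in\mathcal T$ and every $\mathcal S'$. Then

$$
(\mu\times\mu)(\mathcal E\cap\mathcal T^2)\le q^{-n[b(\mathcal K)+\sum_{s\notin\mathcal K}\zeta(b_s,t_s)]}.
$$

*Proof.* In both parts we choose a random pair $(Z,Z')\in\mathcal E\cap\mathcal T^2$. We apply Lemma 2 on the index set $\mathcal K^c\equiv\mathcal S\setminus\mathcal K$ with $V\equiv Z_{\mathcal K}$. Note that $V$ and $Z'_{\mathcal K}$ determine each other.

For part 1, take $\mathcal T'\subset\mathcal T$ with $\mathcal E\cap\mathcal T'^2\ne\emptyset$, and let $(Z,Z')$ be uniform on this intersection. The assumption gives $\varphi(\mathcal K^c)-\varphi(\mathcal S')\le b(\mathcal K^c\setminus\mathcal S')$ for $\mathcal S'\subset\mathcal K^c$. The maximum in (13) is therefore $b(\mathcal K^c)-\varphi(\mathcal K^c)=\sum_{s\notin\mathcal K}(b_s-v_s)$, so a minimizing base has $v_s\le b_s$ for all $s\notin\mathcal K$. We have

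$$
\begin{aligned}
\log\frac{|\mathcal E\cap\mathcal T'^2|}{|\mathcal T'|}
&\le H(Z,Z')-\tfrac12[H(Z)+H(Z')]\\
&=n\varphi(\mathcal K^c)-I(Z;Z'|V)\\
&\le n\sum_{s\notin\mathcal K}[b_s-\zeta(b_s,t_s)],
\end{aligned}
$$

where the last inequality uses Lemma 2 and the fact that $v-\zeta(v,t)$ increases with $v$. Apply the resulting bound on $|\mathcal E\cap\mathcal T'^2|$ to $\mathcal T'=\{\boldsymbol z\in\mathcal T:\mu(\boldsymbol z)>\xi\}$ and integrate over $\xi>0$. This proves part 1.

For part 2, let $\pi>0$ be the probability in question, and let $(Z,Z')$ follow $\mu\times\mu$ conditioned on $\mathcal E\cap\mathcal T^2$. With $\delta\equiv[D(\mu_Z\|\mu)+D(\mu_{Z'}\|\mu)]/(2n)\ge0$, we have

$$
-\log\pi=D(\mu_{ZZ'}\|\mu\times\mu)=2n\delta+H(V)+I(Z;Z'|V).
$$

For $\mathcal S'\subset\mathcal K^c$, the assumption and data processing give

$$
H(Z_{\mathcal K\cup\mathcal S'})\ge nb(\mathcal K\cup\mathcal S')-D(\mu_Z\|\mu),
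$$

and likewise for $Z'$. Hence $b(\mathcal S')-\varphi(\mathcal S')\le H(V)/n+\delta-b(\mathcal K)$. For a minimizing base in (13), Lemma 2 now yields

$$
-\frac1n\log\pi\ge b(\mathcal K)+\sum_{s\notin\mathcal K}\big([b_s-v_s]_++\zeta(v_s,t_s)\big).
$$

Each summand is at least $\zeta(b_s,t_s)$, because $\zeta(\cdot,t)$ is nondecreasing and $\frac12$-Lipschitz. ∎

### C. Relaxed Hash Property

We use the following variant of Gallager's ensemble, denoted by $\mathcal A(m,k)$. Write $km=dn+d'$ with $0\le d'<n$. Form a list containing every column index $d$ times and a uniformly chosen set of $d'$ indices once more. Shuffle the list uniformly, and assign $k$ consecutive positions to each of $m$ rows. Each position adds an independent uniform nonzero coefficient to the corresponding matrix entry. The row weight is at most $k$ and the column weight is at most $\lceil km/n\rceil$.

We say that a random element of $\mathbb F$ has *bias* $t$ if it equals zero with probability $[1+(q-1)t]/q$ and each other value with probability $(1-t)/q$. Equivalently, every nontrivial additive character has mean $t$. Biases multiply when independent elements are added.

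**Lemma 4.** Let $A\sim\mathcal A(m,k)$, $\boldsymbol x\in\mathbb F^n$, and $\boldsymbol v\in\mathbb F^m$. Let $J$ be the number of *active* positions, that is, positions whose column index lies in the support of $\boldsymbol x$.

1. $\mathrm P(A\boldsymbol x=\boldsymbol v)\le(km+1)\,\mathrm P(\boldsymbol\xi=\boldsymbol v)$, where $\boldsymbol\xi$ has independent entries of bias $\tau(\boldsymbol x)^k$.
2. $\mathrm P(A\boldsymbol x=\boldsymbol v\,|\,J=j)\le(13j/m)^{j/2}$ for $1\le j\le m$.

*Proof.* Put $p\equiv|\boldsymbol x|/n$. The variable $J-d|\boldsymbol x|$ is hypergeometric. By [18, Theorem 4], its moment generating function is at most that of the binomial distribution with parameters $(d',p)$. Since $e^{\beta p}\le1-p+pe^\beta$, we obtain $E[e^{\beta J}]\le(1-p+pe^\beta)^{km}$ for all real $\beta$. The Chernoff bound and the standard lower bound on the probability of a type give

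$$
\mathrm P(J=j)\le q^{-kmD(j/(km)\,\|\,p)}\le(km+1)\binom{km}jp^j(1-p)^{km-j}.
$$

Given $J=j$, the active positions form a uniform $j$-subset and contribute independent uniform nonzero values. The same is true if positions are made active independently with probability $p$. In that model each position contributes a value of bias $\tau(\boldsymbol x)$. This proves part 1.

For part 2, the event $A\boldsymbol x=\boldsymbol v$ requires $|\boldsymbol v|\le j$. Every row with exactly one active position lies in the support of $\boldsymbol v$, and at most $\lfloor j/2\rfloor$ rows have more than one. A union bound over the latter rows gives

$$
\binom m{\lfloor j/2\rfloor}\Big(\frac{3j}{2m}\Big)^j
\le\Big(\frac{2em}j\Big)^{j/2}\Big(\frac{3j}{2m}\Big)^j
\le\Big(\frac{13j}m\Big)^{j/2}. \qquad∎
$$

Now fix $a\in(0,1)$, a large odd $k$, and rates $r\ge a$ and $R\ge0$ with $r+R\le1$. Let either $\ell=0$ or $\ell=\lceil16q\theta(a)^kn\rceil$. Define

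$$
F\equiv[\,A_F\ \ B_F+B_0\,],\qquad G\equiv[\,A_G\ \ B_G\,],
$$

with $\ell+\lceil nr\rceil$ and $\lceil nR\rceil$ rows, respectively, from the following independent parts.

- $A_F$ and $A_G$ are drawn from $\mathcal A(\cdot,k)$.
- $B_F$ and $B_G$ have $\ell$ columns and independent rows. Each row is the sum of four independent uniform vectors of weight one.
- $B_0$ consists of $40$ stacked $\ell\times\ell$ identity matrices followed by zero rows.

When $\ell=0$, the matrices $B_F,B_G,B_0$ are absent. When $\ell>0$, we condition $B_F$ on the event

$$
|(B_F+B_0)\boldsymbol u|\ge4|\boldsymbol u|\quad\text{for all }\boldsymbol u\in\mathbb F^\ell .
\tag{15}
$$

For a random matrix $Q$ with $n+\ell$ columns, let

$$
\kappa_Q(\boldsymbol x)\equiv\sum_{\boldsymbol u\in\mathbb F^\ell}\mathrm P\big(Q(\boldsymbol x,\boldsymbol u)=\boldsymbol 0\big).
$$

**Lemma 5.** There are $t^*\in(\theta(a),1)$ and $k_0$, depending only on $q$ and $a$, with the following property. For odd $k\ge k_0$ we have $t^\circ\equiv\theta(a)+k^{-2}<t^*$. Let $Q$ be $F$ or the stacked matrix $(F,G)$, and let $m$ be its number of rows. Then, as $n\to\infty$ and uniformly in $\boldsymbol x$:

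- **(H1)** $\sum_{\boldsymbol x:|\tau(\boldsymbol x)|>t^*}\kappa_Q(\boldsymbol x)\le1+o(1)$.
- **(H2)** $q^{m-\ell}\kappa_Q(\boldsymbol x)\le n^{O(1)}\exp\big((q-1)m|\tau(\boldsymbol x)|^k\big)$. For $t^\circ<|\tau(\boldsymbol x)|\le t^*$, the left side is at most $q^{n\zeta(a,\tau(\boldsymbol x))/2}$.
- **(H3)** If $\ell>0$ and $|\tau(\boldsymbol x)|\le t^\circ$, then $q^{m-\ell}\kappa_Q(\boldsymbol x)\le1+o(1)$.

*Proof.* Let $C\equiv4000q$ and $p_0\equiv[1+(q-1)e^{-1/(2C)}]/q<1$. Define $\gamma_0>0$ by $p_0^{a/2}=q^{-3\gamma_0}$. If $|\tau(\boldsymbol x)|>t^*>1/2$, then $\boldsymbol x$ is within distance $(1-t^*)n$ of the zero vector or, for $q=2$, of the all-one vector. We can therefore fix $t^*\in(\theta(a),1)$ such that there are at most $2q^{\gamma_0n}$ such vectors.

Below, $k$ is large in terms of $q$ and $a$ only, and $n$ is large in terms of $k$. In particular, $t^\circ<t^*$, $(t^\circ)^k\le2\theta(a)^k$, $\ell\le\min\{\gamma_0,a/80\}n$, and $an\le m\le2n$. We write $\tau\equiv\tau(\boldsymbol x)$ and $\sigma\equiv\tau(\boldsymbol u)$, with $\sigma\equiv1$ when $\ell=0$.

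*Probability of (15).* Let $|\boldsymbol u|=w\ge1$. Before conditioning, the entries of $B_F\boldsymbol u$ are independent with bias $\sigma^4$. Each of the $40w$ nonzero entries of $B_0\boldsymbol u$ is thus cancelled independently with probability $(1-\sigma^4)/q\le\min\{1/q,4w/\ell\}$. A violation of (15) requires at least $36w$ cancellations. Its probability is at most

$$
\sum_{w=1}^\ell\Big[\frac{eq\ell}w\,(10e)^4\Big(\frac{4w}\ell\Big)^2q^{-34}\Big]^w
\le\sum_{w=1}^\ell\Big(\frac w{2\ell}\Big)^w\le\frac2\ell .
$$

Conditioning on (15) therefore increases any probability by a factor of at most $1+o(1)$.

*Proof of (H2).* By Lemma 4, the distribution of $Q(\boldsymbol x,\boldsymbol u)$ is at most $n^{O(1)}$ times that of a vector with independent entries of bias $\tau^k\sigma^4$, shifted by $B_0\boldsymbol u$ in the rows of $F$. Hence

$$
q^m\,\mathrm P\big(Q(\boldsymbol x,\boldsymbol u)=\boldsymbol0\big)\le n^{O(1)}\exp\big((q-1)m|\tau|^k\sigma^4\big).
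\tag{16}
$$

The quantity $q^{m-\ell}\kappa_Q(\boldsymbol x)$ is the average of the left side over uniform $\boldsymbol u$, which gives the first claim. For $t^\circ<|\tau|\le t^*$, the exponent in (16) is at most $2qn(t^*)^k$, whereas $\zeta(a,\tau)\ge1/(4\Lambda^2k^4)$. The second claim follows for large $k$.

*Proof of (H3).* If $|\sigma|\le n^{-1/3}$, condition on $A_F$ and $A_G$ and use only the randomness of $B_F$ and $B_G$. The left side of (16) is then at most $(1+o(1))(1+qn^{-4/3})^{2n}=1+o(1)$.

For the other $\boldsymbol u$, we have $(q-1)m|\tau|^k\le4qn\theta(a)^k\le\ell/4$, so (16) is at most $n^{O(1)}e^{\ell\sigma^2/4}$. For uniform $\boldsymbol u$, the variable $\sigma$ is an average of $\ell$ independent zero-mean variables in $[-1,1]$. By Hoeffding's inequality, each of its $\ell+1$ values has probability at most $e^{-\ell\sigma^2/2}$. These $\boldsymbol u$ contribute at most $n^{O(1)}\exp(-\ell n^{-2/3}/4)=o(1)$.

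*Proof of (H1).* Since $\kappa_{(F,G)}\le\kappa_F$, we may take $Q=F$. By (15), $\kappa_F(\boldsymbol0)=1$. For $w\equiv|\boldsymbol x|\ge1$, put $y_w\equiv Ckw/n$.

Suppose first that $y_w>1/2$. Then $\tau\le1-1/(2Ck)$, and since $k$ is odd, $\tau^k\sigma^4\le e^{-1/(2C)}$. At least $an/2$ rows of $B_0$ are zero. Applying the comparison used for (16) to these rows gives

$$
\kappa_F(\boldsymbol x)\le n^{O(1)}q^\ell p_0^{an/2}\le n^{O(1)}q^{-2\gamma_0n}.
$$

By the choice of $t^*$, these vectors contribute $o(1)$ to (H1).

Suppose next that $y_w\le1/2$, and let $d\equiv\lfloor km/n\rfloor\ge ka-1$. The number $j$ of active positions satisfies $dw\le j\le2kmw/n\le m$. By (15), $F(\boldsymbol x,\boldsymbol u)=\boldsymbol0$ forces $|\boldsymbol u|\le j/4$, and there are at most $(4eqm/j)^{j/4}$ such $\boldsymbol u$. Given $j$ and $B_F$, Lemma 4 bounds the expected number of solutions $\boldsymbol u$ by

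$$
\Big(\frac{4eqm}j\Big)^{j/4}\Big(\frac{13j}m\Big)^{j/2}=\Big(\frac{676eqj}m\Big)^{j/4}\le y_w^{dw/4}.
$$

There are at most $(eqCk/y_w)^w$ vectors of weight $w$. For large $k$ we have $eqCk\,2^{2-d/4}\le1$, so together they contribute at most $y_w^w\le2^{1-w}Ckw/n$. The sum over $w$ is at most $4Ck/n=o(1)$. ∎

### D. Collision Resistance and Balanced Coloring

The next two lemmas replace the collision-resistance and balanced-coloring lemmas of [1]. The matrices of different terminals are independent, and $U_s$ is uniform on $\mathbb F^{\ell_s}$ and independent of everything else.

Call a difference $\boldsymbol x_s$ *extreme* if $|\tau(\boldsymbol x_s)|>t_s^*$. We partition the pairs $(\boldsymbol z,\boldsymbol z')$ into classes $\mathcal E$ by letting $\mathcal K$ be the set of terminals with extreme differences. There are only $n^{O(1)}$ choices of $\mathcal K$ and $\{t_s\}_{s\notin\mathcal K}$.

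**Lemma 6.** Let $r\in(0,1]^{\mathcal D}$ satisfy $r(\mathcal D')>\overline H(\boldsymbol Z_{\mathcal D'}|\boldsymbol Y,\boldsymbol Z_{\mathcal D\setminus\mathcal D'})$ for all nonempty $\mathcal D'\subset\mathcal D$. Suppose that each $F_s$ satisfies (H1) and, uniformly over non-extreme $\boldsymbol x$,

$$
\kappa_{F_s}(\boldsymbol x)\le q^{-n[r_s-\zeta(r_s,\tau(\boldsymbol x))]+o(n)}.
\tag{17}
$$

Given $Y^n$ and $\{F_s(Z_s^n,U_s)\}_{s\in\mathcal D}$, the generator (9) then reproduces $(Z^n_{\mathcal D},U_{\mathcal D})$ with probability tending to one.

*Proof.* Choose $\gamma>0$ such that $b_s\equiv r_s-\gamma$ still satisfies the strict inequalities. For each $\boldsymbol y$, put $\mu\equiv\mu_{Z^n_{\mathcal D}|Y^n}(\cdot|\boldsymbol y)$ and

$$
\mathcal T(\boldsymbol y)\equiv\{\boldsymbol z:\ \mu(\boldsymbol z)>0,\ \ \mu(\boldsymbol z_{\mathcal D'}|\boldsymbol z_{\mathcal D\setminus\mathcal D'})\ge q^{-nb(\mathcal D')}\text{ for all }\mathcal D'\}.
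$$

This set satisfies the assumption of part 1 of Lemma 3, and $\mathrm P(Z^n_{\mathcal D}\in\mathcal T(Y^n))\to1$.

Consider the decoder that maximizes $\mu(\boldsymbol z')$ over the solutions $(\boldsymbol z',\boldsymbol u')$ of the constraints with $\boldsymbol z'\in\mathcal T(\boldsymbol y)$. If the true $\boldsymbol z$ lies in $\mathcal T(\boldsymbol y)$, an error requires another such solution with $\mu(\boldsymbol z')\ge\mu(\boldsymbol z)$. The expected number of solutions with a given $\boldsymbol z'$ is $\prod_s\kappa_{F_s}(\boldsymbol z_s-\boldsymbol z_s')$.

After the true solution is removed, the classes with $\mathcal K=\mathcal D$ contribute $o(1)$ by (H1). By Lemma 3 and (17), any other class contributes to the error probability at most

$$
\prod_{s\in\mathcal K}\kappa_{F_s}(\boldsymbol x_s)\prod_{s\notin\mathcal K}q^{\,n[b_s-\zeta(b_s,t_s)-r_s+\zeta(r_s,t_s)]+o(n)}
\le q^{-n\gamma/2+o(n)}\prod_{s\in\mathcal K}\kappa_{F_s}(\boldsymbol x_s),
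$$

where the inequality holds because $\zeta(\cdot,t)$ is $\frac12$-Lipschitz. By (H1), the sum over all these classes is $o(1)$, uniformly in $\boldsymbol y$. Hence this decoder has vanishing error probability.

Finally, (9) samples from the posterior distribution $P$. Its error probability is at most twice the optimal one [19], since $1-\sum P^2\le2(1-\max P)$. ∎

**Lemma 7.** For $s\in\mathcal B$, let $Q_s=(F_s,G_s)$ be as in Lemma 5, with parameters $(a_s,k_s,r_s,R_s)$ and $\ell_s>0$. Suppose that $R(\mathcal B')+r(\mathcal B')<\underline H(\boldsymbol Z_{\mathcal B'}|\boldsymbol V)$ for all nonempty $\mathcal B'\subset\mathcal B$. Given $V^n$ and the matrices, the variational distance between the distribution of $\{Q_s(Z_s^n,U_s)\}_{s\in\mathcal B}$ and the uniform distribution then tends to zero in expectation.

*Proof.* Choose $\gamma>0$ such that $b_s\equiv R_s+r_s+\gamma$ still satisfies the strict inequalities. Then $a_s<b_s<1$. Fix a value of $V^n$, let $\mu$ be the conditional distribution of $Z^n_{\mathcal B}$, and let $\mathcal T$ be the largest set satisfying the assumption of part 2 of Lemma 3. The average of $\mu(\mathcal T)$ over $V^n$ tends to one.

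Let $m_s$ be the number of rows of $Q_s$, and let $\Omega\equiv\prod_sq^{m_s}$. Let $p(\boldsymbol w)$ be the conditional probability that $Z^n_{\mathcal B}\in\mathcal T$ and the matrices output $\boldsymbol w$. Averaging over the matrices gives

$$
E\Big[\Omega\sum_{\boldsymbol w}p(\boldsymbol w)^2\Big]
=\sum_{\boldsymbol z,\boldsymbol z'\in\mathcal T}\mu(\boldsymbol z)\mu(\boldsymbol z')\prod_sq^{m_s-\ell_s}\kappa_{Q_s}(\boldsymbol z_s-\boldsymbol z_s').
\tag{18}
$$

By (H3), the pairs with $|\tau(\boldsymbol z_s-\boldsymbol z_s')|\le t_s^\circ$ for all $s$ contribute at most $1+o(1)$. By Lemma 3, (H2), (H3), and $\zeta(b_s,\cdot)\ge\zeta(a_s,\cdot)$, any remaining class contributes at most

$$
O(1)\,q^{-n[\gamma|\mathcal K|+\frac12\sum_{s\notin\mathcal K}\zeta(a_s,t_s)]}\prod_{s\in\mathcal K}\kappa_{Q_s}(\boldsymbol x_s).
$$

For such a class, either $\mathcal K\ne\emptyset$ or some $\zeta(a_s,t_s)\ge1/(4\Lambda^2k_s^4)$. The sum over these classes is therefore $o(1)$ by (H1). Thus (18) is at most $1+o(1)$, uniformly in the value of $V^n$.

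The Cauchy–Schwarz inequality now gives

$$
E\Big[\sum_{\boldsymbol w}\Big|p(\boldsymbol w)-\frac1\Omega\Big|\Big]\le\sqrt{2[1-\mu(\mathcal T)]+o(1)} .
$$

The mass outside $\mathcal T$ adds at most $1-\mu(\mathcal T)$. Averaging over $V^n$ completes the proof. ∎

### E. Proof of Theorem 1

Enlarge $k_0(a)$, if necessary, so that the left side of (4) lies in $(a,1)$. Draw $F_s$ as in Lemma 5 with $\ell_s=0$, and put

$$
\tilde r_s\equiv r_s\Big[1-\frac q\Lambda(t_s^\circ)^{k_s}\Big].
$$

By (4), $a_s<\tilde r_s<1$, so $\tilde r$ satisfies (3) strictly.

Since $q/\Lambda=(q-1)/\ln q$, the first part of (H2) gives $\kappa_{F_s}(\boldsymbol x)\le n^{O(1)}q^{-n\tilde r_s}$ for $|\tau(\boldsymbol x)|\le t_s^\circ$. The second part gives $\kappa_{F_s}(\boldsymbol x)\le q^{-n[\tilde r_s-\zeta(\tilde r_s,\tau(\boldsymbol x))]}$ for $t_s^\circ<|\tau(\boldsymbol x)|\le t^*_s$. Hence Lemma 6 applies with $\tilde r$ to every decoder. The expected sum of the error probabilities tends to zero, so suitable matrices exist. ∎

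### F. Proof of Theorem 3 and Corollary 4

By (7), $R_s+r_s<1$. Let $k_s$ be the least odd integer with $k_s\ge k_0(a_s)$ and $33q\theta(a_s)^{k_s}\le\lambda$. Then

$$
k_s\le\frac{\log(1/\lambda)}{\log(1/\theta(a_s))}+O(1),\qquad\theta(a_s)^{-k_s}=O(1/\lambda),
\tag{19}
$$

with constants depending only on $q$ and $a_s$. Draw $(f_s,g_s)$ as in Lemma 5 with $\ell_s>0$, and draw $\boldsymbol c_s$ uniformly.

We first bound the error probability by comparing two experiments, as in [20]. In the ideal experiment, the sources follow (5), the padding is uniform, and $(\boldsymbol c_s,\boldsymbol m_s)$ is defined as $(f_s,g_s)(Z_s^n,U_s)$. Properties (H2) and (H3) imply (17). By (6) and Lemma 6, all decoders in this experiment succeed with probability tending to one.

The ideal experiment can be generated group by group. One first draws $(\boldsymbol c_{\mathcal B_l},\boldsymbol m_{\mathcal B_l})$ from its conditional distribution given $\boldsymbol z_{\mathcal P_l}$, and then applies (8). The actual code differs only in that the first draw is uniform. Couple these draws maximally for as long as the two experiments agree. By (7) and Lemma 7 with $\boldsymbol V=\boldsymbol Z_{\mathcal P_l}$, the probability that they first disagree at group $l$ tends to zero. Hence the expected error probability of the actual code tends to zero.

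Next we bound the weights. Each row has weight at most $k_s+5$, and each of the first $n$ columns has weight at most $2k_s+2$. The padding columns contain at most $10n$ nonzero entries in total.

We treat heavy columns by the usual replication of variables (cf. [21]). Given $w_0$, replace a variable that occurs $w>w_0$ times by $\lceil w/w_0\rceil$ copies, each taking at most $w_0$ of the occurrences. The new copies are padding symbols. Join consecutive copies by equality constraints, which are added to $f_s$ with right side zero. This adds fewer than $w/w_0$ symbols and leaves columns of weight at most $w_0+2$. The solutions of the old and new constraints correspond bijectively, with the same $\boldsymbol z_s$ and the same value of $g_s$. The error probability of (8), (9) is therefore unchanged.

Apply this operation to the padding columns with $w_0\equiv\lceil10n/\ell_s\rceil$. The padding length becomes at most $2\ell_s$, which is at most $\lambda n$ for large $n$. The bounds (10) follow from (19). No step in the choice of the ensemble used the sources or the channel. This proves Theorem 3.

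For Corollary 4, start with $\lambda=1$ and apply the operation to all columns with $w_0=1$. Then, while some row has more than three terms, replace two of its terms by a new padding symbol, and add to $f_s$ a row equating this symbol with their sum. The new row has weight three, the new column has weight two, and the other column weights are unchanged. Again the solutions correspond bijectively. The number of added symbols is at most twice the initial number of nonzero entries, which is $O(n)$. ∎

### G. Proof of Theorems 2 and 5

Write $\theta\equiv\theta(a)$, and take a pair attaining the maximum in (1). Its conditional entropy equals $a$, because $\theta(\cdot)$ is strictly decreasing. Multiply the first variable by an independent uniform nonzero element, and append this element to the second variable. Call the result $(N,V)$. Then $H(N|V)=a$, and Parseval's identity gives

$$
E\big[\,|E[\psi(N)|V]|^2\big]=\theta
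$$

for every nontrivial additive character $\psi$.

Let $(N^n,V^n)$ be i.i.d. copies. For a linear form in $N^n$ of weight $w$, the conditional distribution $P$ given $V^n$ satisfies $E[\nu(P)]=\theta^w$, again by Parseval's identity. Hence every matrix $A$ with $m$ rows and average row weight at most $k$ satisfies

$$
H(AN^n|V^n)\le m\,(1-\theta^k/\Lambda),
\tag{20}
$$

where we use subadditivity, Lemma 1, and the convexity of $w\mapsto\theta^w$. For the source $N^n$ with side information $V^n$, Fano's inequality requires the left side to be at least $na-o(n)$. This proves Theorem 2.

For Theorem 5, let the channel output be $Y^n\equiv(Z^n+N^n,V^n)$. Its capacity is $1-a$, so $R\le1-a$. Suppose that $AZ^n$ is constant, where $A$ has $m$ linearly independent rows of average weight at most $k$. Then $H(Z^n+N^n|V^n)\le n-m+H(AN^n|V^n)$, and (20) gives

$$
I(Z^n;Y^n)\le n(1-a)-m\theta^k/\Lambda .
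\tag{21}
$$

From now on, let $M$ be the message, $m'$ its length, and $(Z^n,U)$ the output of (8). Once the error probability is below $1/2$, the map $g$ sends the affine space $\{f=\boldsymbol c\}$ onto $\mathbb F^{m'}$, and $(Z^n,U)$ is uniform on this space. Given $M$, the vector $Z^n$ is uniform on an affine space of dimension $\delta\equiv H(Z^n|M)$. Some $\delta$ of its coordinates are then independent and uniform, so $I(Z^n;Y^n|M)\ge(1-a)\delta$. By Fano's inequality,

$$
m'-o(n)\le I(M;Y^n)\le I(Z^n;Y^n)-(1-a)\delta .
\tag{22}
$$

We also have $1-a\ge\theta/\Lambda$ by Lemma 1.

For part 1, let $A$ consist of the first $n$ columns of $f$, and let $\rho$ be its rank. Then $\delta\ge H(Z^n|M,U)\ge n-\rho-m'$. Given $U$, the vector $AZ^n$ is constant. Applying (21) to a maximal independent set of rows gives

$$
I(Z^n;Y^n)\le\ell+I(Z^n;Y^n|U)\le\ell+n(1-a)-\rho\theta^k/\Lambda .
$$

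Moreover, the rows of $f$ that contain no padding symbol have rank at least $\rho-d\ell$. Applying (21) to a maximal independent set of these rows gives

$$
I(Z^n;Y^n)\le n(1-a)-(\rho-d\ell)\theta^k/\Lambda .
$$

Insert each bound in (22), and use $1-a\ge\theta^k/\Lambda$ and $\rho+\delta\ge n-m'\ge na-o(n)$. This yields (11).

For part 2, eliminate the padding symbols from $f=\boldsymbol c$ one at a time. If a symbol occurs in some row, solve that row for it, substitute in the other rows, and delete the row. This preserves row weight at most two. It also preserves column weight at most two, since it then deletes one row or merges two. After dependent rows are removed, $Z^n$ is uniform on the solution set of $\rho$ independent equations with at most $2n$ nonzero coefficients.

If $\rho\ge an/2$, their average weight is at most $4/a$, and (21) and (22) give the claim. Otherwise $\delta\ge n-\rho-m'\ge an/2-o(n)$. The claim then follows from (22), $I(Z^n;Y^n)\le n(1-a)$, and $1-a\ge\theta^{4/a}/\Lambda$. ∎

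### H. Proof of Theorem 6

Let $\mathcal W$ contain each coordinate independently with probability $h$. Let $\Delta$ be the number of rows of $G_n$ minus the rank of its columns in $\mathcal W$. Then $\Delta$ is at least the number of rows whose support misses $\mathcal W$. By Jensen's inequality and the bound on the average row weight, $E[\Delta|G_n]\ge Rn^{2/3}$.

Adding or removing one coordinate changes $\Delta$ by at most one. By the Efron–Stein inequality, its conditional variance is at most $n$. Hence $\Delta\ge Rn^{2/3}/2$ with probability tending to one. We can therefore fix sets $\mathcal W_n$ with $|\mathcal W_n|/n\to h$ for which this remains true over the choice of $G_n$.

Let $Z^n$ be uniform on the vectors supported in $\mathcal W_n$. Then $\underline H(\boldsymbol Z)=h$, and only a fraction $q^{-\Delta}$ of the messages has a preimage under $G_n$ of positive probability. For all other messages, (8) vanishes identically. ∎
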